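# Spectral Thresholds for Loopy Belief Propagation in Frustrated Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study loopy belief propagation (BP) on Ising models with arbitrary graph, couplings $J_{ij}$ and fields. The known general guarantees use only the absolute values of the couplings, and on a graph of degree $d$ they require couplings of order $1/d$. We replace them by conditions on the signed matrix $T=(\tanh J_{ij})$, which allow frustrated couplings of order $1/\sqrt d$. BP has exactly one fixed point whenever $\|T\|\le 1$, and this fixed point is locally attracting whenever $\|T\|<1/\sqrt2$. Both constants are optimal. BP converges from every initialization, at a dimension-free rate, if $\|T\|+\frac54\max|T_{ij}|<1$, and a damped variant does so whenever $\|T\|<1$. For Gaussian BP, we settle the question of Malioutov, Johnson and Willsky of whether damping makes the means converge whenever the variances do. It does if the computation tree has norm at most $1/2$, and it can fail for any larger bound.

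## 1 Introduction

Computing marginals in a graphical model is a basic task in machine learning, statistics and coding, and belief propagation is one of its standard tools. The algorithm is exact on trees. On graphs with cycles it may have several fixed points, or fail to converge, and deciding when it behaves well is a long-standing problem [18, 6, 7, 15].

The usual analysis unrolls the graph into its computation tree. On a tree, the signs of the couplings can be removed by flipping variables, so this analysis treats every model as if it were ferromagnetic. Yet in Boltzmann machines and spin glasses, couplings of opposite signs largely cancel. For Markov chain methods, this cancellation is captured by conditions on the spectrum of the coupling matrix [1, 3]. We develop the corresponding theory for BP.

**Settings and open questions —** Consider the distribution
$$
\mathbb P(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i\Big),\qquad x\in\{\pm1\}^N,
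$$
where $J$ is symmetric with zero diagonal. Put $T_{ij}=\tanh J_{ij}$, and write $i\sim j$ if $T_{ij}\neq0$. With $\phi_t(z)=\operatorname{artanh}(t\tanh z)$, BP is the parallel iteration
$$
u^{(k+1)}_{j\to i}=\phi_{T_{ij}}\Big(h_j+\sum_{l\sim j,\ l\ne i}u^{(k)}_{l\to j}\Big),\qquad m_i^{(k)}=\tanh\Big(h_i+\sum_{j\sim i}u^{(k)}_{j\to i}\Big).\tag{1.1}
$$

To our knowledge, the best general criterion valid for all fields is that of Mooij and Kappen [15]: BP converges to a unique fixed point if the non-backtracking matrix with weights $|T_{ij}|$ has spectral radius below one. It is sharp for ferromagnets, so no criterion that ignores signs can do better. For the Sherrington–Kirkpatrick (SK) model, $J_{ij}\sim\mathcal N(0,\gamma^2/N)$, it requires $\gamma=O(N^{-1/2})$. This leaves a first question. *Does a bound on the norm of the signed matrix control BP, and with what constant?*

For Gaussian models, the analogue of this criterion is walk-summability. Malioutov, Johnson and Willsky [12] showed that the BP variances converge under the weaker condition $\varrho<1$, where $\varrho$ is the norm of the couplings on the computation tree. In their experiments, enough damping then always made the means converge too, and they suggested that $\varrho<1$ is all that is needed. Ruozzi and Tatikonda [16] recall this among the open questions on convergence. *Is this damping conjecture true?*

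**Our contributions —**

1. We prove that BP has exactly one fixed point, for every field, if $\|T\|\le1$. The constant $1$ is optimal.
2. We prove that this fixed point is locally attracting if $\|T\|<1/\sqrt2$. This constant is optimal as well, so uniqueness and stability have different thresholds.
3. We prove global convergence of BP up to $\|T\|=1-O(\max|T_{ij}|)$, and of a damped variant up to $\|T\|=1$.
4. We disprove the damping conjecture, and show that $1/2$ is the largest bound on $\varrho$ under which it holds.

All the results are deterministic and hold at every size $N$. The main step is to subtract from the Bethe free energy its part linear in $T$, which the spectrum controls. The remainder is an exact form of the Onsager correction [19]. We show that its Hessian is bounded below by a diagonal matrix involving only the sums $\sum_jT_{ij}^2$.

**Other related works —** BP fixed points are the critical points of the Bethe free energy [25], which Welling and Teh [24] wrote as a function of the magnetizations. Convexity conditions for this function in terms of degrees and coupling strengths are given in [10].

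Signs have been used in special cases. Watanabe [20] characterized the signed graphs on which the fixed point is unique for all coupling strengths. Koehler [8] proved convergence from a suitable initialization for ferromagnets with fields of one sign. Mooij and Kappen [14] studied local stability at zero field. For the SK model, Bolthausen [2] analyzed a related iteration with $N\to\infty$ taken first, and [5] studied the Hessian of the TAP free energy.

For Gaussian BP, fixed points give the exact means [23]. Su and Wu [17] expressed convergence under damping through the eigenvalues of the matrix that updates the means. The conjecture asks where these eigenvalues can lie. The fixed points of the variance equations are studied further in [21].

We use the link between linearized BP and the Bethe Hessian found by Watanabe and Fukumizu [22], and we locate complex eigenvalues by a quadratic form, as in [9]. The passage to the bipartite double cover comes from [16]. Lyapunov functions of two consecutive iterates are classical for parallel dynamics [13].

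## 2 Main Theoretical Results

### 2.1 Assumptions and Notations

We write $\|T\|$ for the operator norm and $\lambda_1(T)$ for the largest eigenvalue, and set
$$
D_i=\sum_jT_{ij}^2,\qquad\sigma^2=\max_iD_i,\qquad\theta=\max_{i,j}|T_{ij}|.
$$
One always has $\theta\le\sigma\le\|T\|$.

For $|t|<1$, let
$$
A_t(z,z')=\log\sum_{x,x'=\pm1}(1+txx')e^{zx+z'x'}.
$$
This is the log-partition function of a minimal exponential family, so $\nabla A_t$ is a diffeomorphism from $\mathbb R^2$ onto $(-1,1)^2$. We call the member of the family with means $(m,m')$ the *pair law*.

Let $A_t^*$ be the Legendre transform of $A_t$, and let $\ell(m)=\frac{1+m}2\log\frac{1+m}2+\frac{1-m}2\log\frac{1-m}2$. Define
$$
f_t(m,m')=A_t^*(m,m')-\ell(m)-\ell(m'),\qquad U_t=-\partial_1f_t .
$$
We write $f_{ij}$ and $U_{ij}$ when $t=T_{ij}$. Up to a constant, the Bethe free energy minimized over the pair marginals is
$$
F(m)=\sum_i\big(\ell(m_i)-h_im_i\big)+\sum_{i<j,\ i\sim j}f_{ij}(m_i,m_j),\qquad m\in(-1,1)^N .
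$$

### 2.2 Thresholds for Uniqueness, Stability and Convergence

**Theorem 2.1 (Uniqueness).**

1. *Suppose that $\lambda_1(T)\le1$ and $\sigma\le1$, as is the case when $\|T\|\le1$. Then $\nabla^2F\succ0$ and $\nabla^2F\succeq I-T$ everywhere. For every $h$, BP has exactly one fixed point, and its magnetization $m^\star$ minimizes $F$.*
2. *For every $c>1$, some model with $\|T\|=c$ has at least three fixed points.*

**Theorem 2.2 (Stability).**

1. *Suppose that $\|T\|\le1$ and $\sigma^2+\theta\|T\|<1$, as is the case when $\|T\|<1/\sqrt2$. Then for every $h$, the Jacobian of (1.1) at the fixed point has spectral radius below one.*
2. *For every $c\in(1/\sqrt2,1)$, there is a model with $\|T\|\le c$ whose fixed point is unstable, and on which BP started from zero messages does not converge.*

We also consider a damped form of the belief optimization equations of [24]:
$$
y_i^{(k+1)}=(1-\eta)y_i^{(k)}+\eta\Big(h_i+\sum_{j\sim i}U_{ij}\big(m_i^{(k)},m_j^{(k)}\big)\Big),\qquad m^{(k)}=\tanh y^{(k)}.\tag{2.1}
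$$
Evaluating $U_{ij}$ amounts to solving a quadratic equation (App. A), so a step costs $O(1)$ operations per edge. Below, $\mathrm{KL}$ is the relative entropy between the product measures with the given means.

**Theorem 2.3 (Global convergence).** *Let $\|T\|\le c<1$. The following hold for every field and every initialization.*

1. *If $\theta\le\theta_0<1$ and $c^2<(1-\theta_0)^3(1+\theta_0)$, then BP converges, and for some $C=C(c,\theta_0)$,*
$$\tfrac1N\|m^{(k)}-m^\star\|^2\le Ce^{-k/C}.$$
2. *The iteration (2.1) with $\eta=1-c$ satisfies*
$$\mathrm{KL}(m^\star\|m^{(k)})\le\big(1-(1-c)^2\big)^k\,\mathrm{KL}(m^\star\|m^{(0)}).$$

Part 1 covers every model with $\|T\|\le0.46$. It also applies when $c+\frac54\theta_0<1$, because $(1-\theta_0)\sqrt{1-\theta_0^2}\ge(1-\theta_0)(1-\theta_0^2)\ge1-\frac54\theta_0$.

Two examples show the gain.

- **SK model.** Here $\theta\to0$ and $\|T-J\|\le\frac13\max_i\sum_j|J_{ij}|^3\to0$, so $\|T\|\to2\gamma$. For every $\gamma<1/2$, with high probability, BP converges geometrically for all fields and initializations at once, even those chosen after seeing $J$.
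- **Antiferromagnet on a random $d$-regular graph.** With $T_{ij}=-t$ on the edges, $\lambda_1(T)\le2t\sqrt{d-1}+o(1)$ with high probability [4], and $\sigma=t\sqrt d$. The fixed point is therefore unique for $t<1/(2\sqrt{d-1})$, whereas [15] requires $t<1/(d-1)$.

Our condition contains the Dobrushin-type condition $\max_i\sum_j|T_{ij}|\le1$. It does not contain that of [15], which remains better on sparse models with little frustration.

### 2.3 Threshold for Damped Gaussian Belief Propagation

Consider the density proportional to $\exp(-\frac12x^\top(I-R)x+h^\top x)$, where $R$ is symmetric with zero diagonal and $I-R\succ0$. Gaussian BP with damping parameter $\eta\in(0,1]$ starts from $g^{(0)}=u^{(0)}=0$ and iterates
$$
\begin{aligned}
g^{(k+1)}_{j\to i}&=\Big(1-\sum_{l\sim j,\ l\ne i}R_{lj}^2\,g^{(k)}_{l\to j}\Big)^{-1},\\
u^{(k+1)}_{j\to i}&=(1-\eta)u^{(k)}_{j\to i}+\eta R_{ij}\,g^{(k+1)}_{j\to i}\Big(h_j+\sum_{l\sim j,\ l\ne i}u^{(k)}_{l\to j}\Big).
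\end{aligned}\tag{2.2}
$$
Let $\hat R$ be the lift of $R$ to the universal cover of its graph, and let $\varrho=\|\hat R\|$. The variance messages $g$ converge if $\varrho<1$ [12].

**Theorem 2.4 (The damping conjecture).**

1. *If $\varrho\le1/2$, then (2.2) converges for every $h$ and all sufficiently small $\eta$. If also $\|R\|<1$, it converges with $\eta=1$.*
2. *For every $c\in(1/2,1)$, there is a model with $\varrho\le c$ and $\|R\|<1$ on which the messages $u^{(k)}$ diverge exponentially for every $\eta\in(0,1]$.*

## 3 Outline of the Proof

Uniqueness follows by summing an inequality between $2\times2$ matrices over the edges. Stability follows from a scalar equation for the eigenvalues of the Jacobian, together with a second inequality on a single edge. A complete graph with a frustrated perfect matching gives both examples of non-convergence.

### 3.1 Properties of the Bethe Free Energy and its Hessian

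**Critical points —** We recall the correspondence of [25, 24] in the form we need.

**Lemma 3.1.** *The pair $(u,u')=(U_t(m,m'),U_t(m',m))$ is the unique solution of*
$$
u=\phi_t(\operatorname{artanh}m'-u'),\qquad u'=\phi_t(\operatorname{artanh}m-u).\tag{3.1}
$$
*The formula $u_{j\to i}=U_{ij}(m_i,m_j)$ gives a bijection from critical points of $F$ to fixed points of BP.*

*Proof.* Let $(z,z')=\nabla A_t^*(m,m')$. Summing out $x'$ in the pair law gives $\operatorname{artanh}m=z+\phi_t(z')$. Hence $U_t(m,m')=\operatorname{artanh}m-z=\phi_t(z')$. Together with the symmetric identity, this is (3.1). The solution is unique because $|\phi_t'|\le|t|<1$. The bijection follows from $\partial_iF=\operatorname{artanh}m_i-h_i-\sum_{j\sim i}U_{ij}(m_i,m_j)$. ∎

**Diagonal correction —** The next inequality is the core of the paper.

**Proposition 3.2.** *For $0<|t|<1$ and $m,m'\in(-1,1)$,*
$$
M_t(m,m'):=\nabla^2f_t(m,m')+\begin{pmatrix}\dfrac{t^2m^2}{1-m^2}&t\\ t&\dfrac{t^2m'^2}{1-m'^2}\end{pmatrix}\succ0 .
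$$

*Proof.* See App. B. The matrix has an explicit form in the variables $\tanh z$ and $\tanh z'$, which reduces the claim to an inequality in two variables. ∎

### 3.2 Proof of Uniqueness in the Regime $\lambda_1(T)\le1$, $\sigma\le1$

Let $M_{ij}$ be the $N\times N$ matrix equal to $M_{T_{ij}}(m_i,m_j)$ on the coordinates $i,j$ and zero elsewhere. Since $\ell''(m)=1+m^2/(1-m^2)$,
$$
\nabla^2F=I-T+\operatorname{Diag}\Big((1-D_i)\frac{m_i^2}{1-m_i^2}\Big)+\sum_{i<j,\ i\sim j}M_{ij}.\tag{3.2}
$$
Thus $\nabla^2F\succeq I-T\succeq0$. If $v^\top\nabla^2Fv=0$, then $v$ vanishes on every non-isolated vertex by Prop. 3.2. In that case $v^\top(I-T)v=\|v\|^2$, so $v=0$.

Hence $F$ is strictly convex, and Lem. 3.1 allows at most one fixed point. One exists by Brouwer's theorem, since $|\phi_{T_{ij}}|\le|J_{ij}|$.

For sharpness, take $h=0$ and $T_{ij}=t=c/(N-1)$ for all $i\ne j$. Constant messages form a fixed point when $u=\phi_t((N-2)u)$. The right side is odd and bounded, and its slope at zero exceeds one for large $N$. There are then at least three solutions. This proves Thm. 2.1. ∎

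We will also use the *double cover* of a model, which has matrix $\begin{pmatrix}0&T\\T&0\end{pmatrix}$ and field $(h,h)$. Its matrix has norm $\|T\|$.

### 3.3 Equation for the Eigenvalues of the Linearized Iteration

For symmetric edge weights $\beta_{ij}\in(-1,1)$, set to zero off the edges, define
$$
(Bx)_{j\to i}=\beta_{ij}\sum_{l\sim j,\ l\ne i}x_{l\to j},\qquad H_{ii}=1+\sum_{j}\frac{\beta_{ij}^2}{1-\beta_{ij}^2},\qquad H_{ij}=-\frac{\beta_{ij}}{1-\beta_{ij}^2}\quad(i\ne j).
$$
To a unit vector $v\in\mathbb C^N$ we attach the measure and the function
$$
\mu_v=\frac12\sum_{i<j,\ i\sim j}\big(|v_i+v_j|^2\delta_{\beta_{ij}}+|v_i-v_j|^2\delta_{-\beta_{ij}}\big),\qquad
\psi_v(\lambda)=\lambda-\alpha_v+\int\frac{\xi^2}{\lambda+\xi}\,d\mu_v(\xi),
$$
where $\alpha_v=\int\xi\,d\mu_v=\sum_{i,j}\beta_{ij}\bar v_iv_j$. We also put $d_v=\int\xi^2d\mu_v$. For every even function $q$,
$$
\int q\,d\mu_v=\sum_i|v_i|^2\sum_{j\sim i}q(\beta_{ij}).\tag{3.3}
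$$

**Proposition 3.3.** *Every unit vector satisfies $\psi_v(1)=v^*Hv$. If $\lambda$ is an eigenvalue of $B$ with $|\lambda|\ge1$, then $\psi_v(\lambda)=0$ for some unit vector $v$. If moreover $\lambda\notin\mathbb R$, then*
$$
\int\frac{\xi^2}{|\lambda+\xi|^2}\,d\mu_v=1\qquad\text{and}\qquad|\lambda|^2\le d_v+|\alpha_v|\max|\beta_{ij}| .
$$

*Proof.* See App. C. ∎

For the Ising model, let $\beta_{ij}$ be the correlation coefficient of the pair law with $t=T_{ij}$ and means $(m_i,m_j)$. Put $s_i=\sqrt{1-m_i^2}$ and $S=\operatorname{Diag}(s_i)$. App. A shows that $|\beta_{ij}|\le|T_{ij}|$, that $H=S\,\nabla^2F\,S$, and that the Jacobian of BP at a fixed point is similar to $B$.

The fields shrink the weights unevenly, which can undo cancellations between them. The next result shows that any resulting increase of $|\alpha_v|$ is offset by a decrease of $d_v$.

**Proposition 3.4.** *If $\|T\|\le1$, then for every $m$ and every unit vector $v$,*
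$$
d_v\le\sigma^2\qquad\text{and}\qquad|\alpha_v|+d_v\le\|T\|+\sigma^2 .
$$

*Proof.* See App. D. ∎

### 3.4 Proof of Stability in the Regime $\sigma^2+\theta\|T\|<1$

Replace $T$ by $\tau T$ for $\tau\in[0,1]$. The fixed point is unique and bounded, so it depends continuously on $\tau$. So does the Jacobian, which vanishes at $\tau=0$. The hypotheses hold for each $\tau$, so it suffices to show that they exclude eigenvalues of modulus one.

- A non-real eigenvalue of modulus one would give, by Props. 3.3 and 3.4,
$$1\le(1-\theta)d_v+\theta(|\alpha_v|+d_v)\le\sigma^2+\theta\|T\|<1.$$
- The eigenvalue $1$ would give $v^*Hv=0$, contrary to Thm. 2.1.
- An eigenvector for $-1$ lifts, with opposite signs on the messages entering the two sides, to an eigenvector for $1$ on the double cover. The previous case excludes this.

This proves part 1 of Thm. 2.2. ∎

### 3.5 Proof of Non-Convergence Above $1/\sqrt2$

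Let $N$ be even, and let $\Pi$ be the adjacency matrix of a perfect matching. Put
$$
W_{r,w}=\varepsilon(\mathbf 1\mathbf 1^\top-I-\Pi)-r\Pi,\qquad\varepsilon=\frac{w}{N-2}.\tag{3.4}
$$
Its eigenvalues are $w-r$ on $\mathbf 1$, $r$ on $\ker(\Pi+I)$, and $-r-2\varepsilon$ on the orthogonal complement of these spaces.

Fix $r\in(1/\sqrt2,c)$, and take $T=W_{r,2r}$ and $h=h_0\mathbf 1$. For large $N$ we have $\|T\|=r+2\varepsilon\le c$. BP preserves the plane of messages equal to $u'$ on the matching and to $u$ elsewhere. It acts there by
$$
(u,u')\mapsto\big(\phi_\varepsilon(h_0+(N-3)u+u'),\ \phi_{-r}(h_0+(N-2)u)\big).
$$
This map is injective. By Brouwer's theorem, the unique fixed point lies in the plane.

For $h_0=0$ the fixed point is the origin. The Jacobian of the planar map there has trace $(N-3)\varepsilon\in(0,2r)$ and determinant $2r^2$. Its eigenvalues are therefore non-real, of modulus $\sqrt2\,r>1$. By continuity, both moduli still exceed one for small $h_0\ne0$.

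Near the fixed point, the map then increases the distance to it in a suitable norm. A convergent orbit must thus reach the fixed point in finitely many steps, and by injectivity it must start there. Zero is not a fixed point when $h_0\ne0$. This proves part 2 of Thm. 2.2. ∎

### 3.6 Outline of the Proof for Global Convergence and for Gaussian Models

Two consecutive iterates of BP form a magnetization vector on the double cover, whose free energy is strongly convex by Thm. 2.1. We add to it a penalty measuring how far the messages are from solving (3.1), and show that the sum decays geometrically. The iteration (2.1) is mirror descent on $F$, and Prop. 3.4 provides the required upper bound on the Hessian. App. E gives both proofs.

For Gaussian models, the matrix that updates the means is again similar to a matrix $B$, with $H$ congruent to $I-R$. Prop. 3.3 then gives the positive part of Thm. 2.4, and (3.4) gives the counterexample. App. F gives the details.

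## 4 Conclusion

The norm of the signed coupling matrix controls loopy BP, with optimal constants $1$ for uniqueness and $1/\sqrt2$ for local stability. For damped Gaussian BP, the optimal bound on the norm of the computation tree is $1/2$.

We have not determined the optimal constant for *global* convergence of (1.1) when individual couplings may be large. Our results place it between $0.46$ and $1/\sqrt2$. We also make no claim on the accuracy of the BP marginals, and the extension to larger alphabets remains open.

## References

[1] R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.

[2] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[3] R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 2022.

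[4] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. *Mem. Amer. Math. Soc.*, 2008.

[5] S. Gufler, A. Schertzer and M. A. Schmidt. On the concavity of the TAP free energy in the SK model. *Stochastic Process. Appl.*, 2023.

[6] T. Heskes. On the uniqueness of loopy belief propagation fixed points. *Neural Comput.*, 2004.

[7] A. Ihler, J. Fisher and A. Willsky. Loopy belief propagation: convergence and effects of message errors. *JMLR*, 2005.

[8] F. Koehler. Fast convergence of belief propagation to global optima: beyond correlation decay. *NeurIPS*, 2019.

[9] M. Kotani and T. Sunada. Zeta functions of finite graphs. *J. Math. Sci. Univ. Tokyo*, 2000.

[10] H. Leisenberger, C. Knoll and F. Pernkopf. On the convexity and reliability of the Bethe free energy approximation. Preprint, 2024.

[11] H. Lu, R. Freund and Y. Nesterov. Relatively smooth convex optimization by first-order methods, and applications. *SIAM J. Optim.*, 2018.

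[12] D. Malioutov, J. Johnson and A. Willsky. Walk-sums and belief propagation in Gaussian graphical models. *JMLR*, 2006.

[13] C. Marcus and R. Westervelt. Dynamics of iterated-map neural networks. *Phys. Rev. A*, 1989.

[14] J. Mooij and H. Kappen. On the properties of the Bethe approximation and loopy belief propagation on binary networks. *J. Stat. Mech.*, 2005.

[15] J. Mooij and H. Kappen. Sufficient conditions for convergence of the sum-product algorithm. *IEEE Trans. Inform. Theory*, 2007.

[16] N. Ruozzi and S. Tatikonda. Message-passing algorithms for quadratic minimization. *JMLR*, 2013.

[17] Q. Su and Y.-C. Wu. On convergence conditions of Gaussian belief propagation. *IEEE Trans. Signal Process.*, 2015.

[18] S. Tatikonda and M. Jordan. Loopy belief propagation and Gibbs measures. *UAI*, 2002.

[19] D. Thouless, P. Anderson and R. Palmer. Solution of "Solvable model of a spin glass". *Philos. Mag.*, 1977.

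[20] Y. Watanabe. Uniqueness of belief propagation on signed graphs. *NIPS*, 2011.

[21] Y. Watanabe. Gaussian belief propagation and periodic Jacobi matrices on trees: spectral curve, antibound poles, and fixed points. arXiv:2611.29381, 2026.

[22] Y. Watanabe and K. Fukumizu. Graph zeta function in the Bethe free energy and loopy belief propagation. *NIPS*, 2009.

[23] Y. Weiss and W. Freeman. Correctness of belief propagation in Gaussian graphical models of arbitrary topology. *Neural Comput.*, 2001.

[24] M. Welling and Y. W. Teh. Belief optimization for binary networks: a stable alternative to loopy belief propagation. *UAI*, 2001.

[25] J. Yedidia, W. Freeman and Y. Weiss. Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Trans. Inform. Theory*, 2005.

## A Computations on a Single Edge

Let $(z,z')=\nabla A_t^*(m,m')$, $a=\tanh z$ and $b=\tanh z'$. Put
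$$
Z=1+tab,\qquad\kappa=\frac{1+tab}{1-tab},\qquad\chi(a)=\frac{1-a^2}{1-t^2a^2}\in[1-a^2,1].
$$
The pair law is $(1+txx')(1+ax)(1+bx')/(4Z)$. Its means are $m=(a+tb)/Z$ and $m'=(b+ta)/Z$, and its covariance is
$$
\Sigma=\frac1{Z^2}\begin{pmatrix}(1-a^2)(1-t^2b^2)&t(1-a^2)(1-b^2)\\ t(1-a^2)(1-b^2)&(1-b^2)(1-t^2a^2)\end{pmatrix}.\tag{A.1}
$$
The correlation coefficient is thus $\beta=t\sqrt{\chi(a)\chi(b)}$, and $|\beta|\le|t|$.

**The Hessian.** We have $\nabla^2f_t=\Sigma^{-1}-\operatorname{Diag}(\Sigma_{11}^{-1},\Sigma_{22}^{-1})$. Multiplying on both sides by the standard deviations gives $\frac1{1-\beta^2}\begin{pmatrix}\beta^2&-\beta\\-\beta&\beta^2\end{pmatrix}$. Summing over edges proves $H=S\,\nabla^2F\,S$.

Since $\det\Sigma=Z^{-4}(1-a^2)(1-b^2)(1-t^2)(1-t^2a^2b^2)$, we also have
$$
\partial_{11}f_t=\frac{\kappa t^2\chi(b)}{1-t^2},\qquad\partial_{12}f_t=-\frac{\kappa t}{1-t^2}.\tag{A.2}
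$$
Now $\kappa\chi(b)\le(1-b^2)/(1-|tb|)^2\le1/(1-t^2)$, and $\kappa/(1-t^2)$ lies between $(1+|t|)^{-2}$ and $(1-|t|)^{-2}$. Therefore
$$
0\le\partial_{11}f_t\le\frac{t^2}{(1-t^2)^2},\qquad|\partial_{12}f_t+t|\le\frac{2t^2}{(1-|t|)^2}.\tag{A.3}
$$

**The Jacobian.** At a fixed point, the derivative of $u_{j\to i}$ in each of its inputs is $\phi_t'(z')=t\chi(b)=\Sigma_{12}/\Sigma_{11}=\beta_{ij}s_j/s_i$. In the coordinates $x_{j\to i}=s_iu_{j\to i}$, the Jacobian is therefore $B$.

**The function $U_t$.** We have $U_t(m,m')=\operatorname{artanh}(tb)$. Eliminating $a$ from the formulas for the means gives
$$t(m-tm')b^2-(1-t^2)b+m'-tm=0.$$
The left side has opposite signs at $b=\pm1$, so it has exactly one root in $(-1,1)$.

## B Proof of Prop. 3.2 (Positivity After the Diagonal Correction)

Flipping one spin, we may assume $t>0$. Set
$$
p=|ab|,\qquad q=\frac{p^2}{1-p^2},\qquad\nu=\frac1{1-t^2}-\frac1\kappa=\frac{t^2}{1-t^2}+\frac{2tab}{1+tab}.
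$$
From (A.1) and the definition of $\chi$,
$$
\frac1{1-m^2}=\kappa\Big(\frac{a^2}{1-a^2}+\frac1{1-t^2b^2}\Big),\qquad\frac{\chi(b)}{1-t^2}=\frac1{1-t^2}-\frac{b^2}{1-t^2b^2}.
$$
Combining these identities with (A.2) gives
$$
M_t=\kappa t^2\begin{pmatrix}X&-\nu/t\\-\nu/t&Y\end{pmatrix},\qquad X=\frac{a^2}{1-a^2}+\chi(b)+\nu,\quad Y=\frac{b^2}{1-b^2}+\chi(a)+\nu .
$$

**The diagonal entries.** Expanding geometric series shows that
$$q+\nu=\sum_{k\ge1}\big(t^k-(-ab)^k\big)^2\ge0.$$
Since $\chi(b)\ge1-b^2$,
$$
X-(q+\nu)\ge\frac{a^2}{1-a^2}-q+1-b^2=\frac{1-b^2}{1-a^2}\,(1+qa^2).
$$
The same bound holds for $Y$ with $a$ and $b$ exchanged. Hence $X,Y>0$, and two applications of the Cauchy–Schwarz inequality give
$$
\sqrt{XY}\ge q+\nu+\sqrt{(1+qa^2)(1+qb^2)}\ge q+\nu+1+qp=\nu+1+\frac{p^2}{1-p}.
$$
It remains to prove that
$$
\frac{|\nu|}t-\nu<1+\frac{p^2}{1-p}.\tag{B.1}
$$

**The case $\nu\ge0$.** The left side of (B.1) is
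$$
\frac t{1+t}+\frac{2ab(1-t)}{1+tab}<t+2p(1-t)\le1+p^2 .
$$

**The case $\nu<0$.** Then $ab=-p$, and the left side of (B.1) is $\frac{2p(1+t)}{1-tp}-\frac t{1-t}$. So (B.1) reads
$$
\sum_{k\ge0}2p^{k+1}t^k+\sum_{k\ge1}2p^kt^k<\sum_{k\ge0}t^k+\sum_{k\ge2}p^k .\tag{B.2}
$$

If $p\ge t$, use $2p^{k+1}t^k\le p^{2k+2}+t^{2k}$, which is strict for $k=0$, and
$$2p^kt^k\le2p^{k+1/2}t^{k-1/2}\le p^{2k+1}+t^{2k-1}.$$
These bounds add up to the right side of (B.2).

If $p<t$, use $2p^{k+1}t^k\le2(pt)^{k+1/2}\le p^{2k+1}+t^{2k+1}$ and $2p^kt^k\le p^{2k}+t^{2k}$. These bounds add up to $\sum_{k\ge1}(p^k+t^k)$, which is the right side of (B.2) minus $1-p$. ∎

## C Proof of Prop. 3.3 (Equation for the Eigenvalues)

The first claim follows from
$$
\psi_v(1)=1-\int\frac{\xi}{1+\xi}\,d\mu_v=1+\int\frac{\xi^2-\xi}{1-\xi^2}\,d\mu_v=v^*Hv .
$$

Let $Bx=\lambda x$ with $x\ne0$, and put $v_i=\sum_{j\sim i}x_{j\to i}$. Then $\lambda x_{j\to i}=\beta_{ij}(v_j-x_{i\to j})$. Adding and subtracting the equations for the two orientations of an edge gives
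$$
(\lambda\pm\beta_{ij})(x_{j\to i}\pm x_{i\to j})=\pm\beta_{ij}(v_i\pm v_j).
$$
Since $|\lambda|>|\beta_{ij}|$, we have $v\ne0$, and we normalize so that $\|v\|=1$. Then
$$
1=\sum_{i<j,\ i\sim j}(\bar v_ix_{j\to i}+\bar v_jx_{i\to j})=\frac12\sum_{i<j,\ i\sim j}\ \sum_\pm\overline{(v_i\pm v_j)}\,(x_{j\to i}\pm x_{i\to j})=\int\frac\xi{\lambda+\xi}\,d\mu_v .
$$
Multiplying by $\lambda$ gives $\psi_v(\lambda)=0$.

Suppose that $\lambda\notin\mathbb R$. The imaginary part of $\psi_v(\lambda)=0$ says that $d\pi=\xi^2|\lambda+\xi|^{-2}d\mu_v$ is a probability measure. Let $\bar\xi$ be its mean. The real part says that $\alpha_v=2\operatorname{Re}\lambda+\bar\xi$. By Jensen's inequality,
$$
d_v=\int|\lambda+\xi|^2d\pi\ge|\lambda|^2+2\bar\xi\operatorname{Re}\lambda+\bar\xi^{\,2}=|\lambda|^2+\bar\xi\alpha_v .
$$
Since $|\bar\xi|\le\max|\beta_{ij}|$, the last claim follows. ∎

## D Proof of Prop. 3.4 (Effect of the Fields on the Weights)

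The bound $d_v\le\sigma^2$ follows from (3.3) and $|\beta_{ij}|\le|T_{ij}|$. For the second bound, we first show that on each edge, with standard deviations $s$ and $s'$,
$$
|\beta-tss'|\le t^2|mm'|+t^2-\beta^2 .\tag{D.1}
$$

Assume $t>0$, and put $G=\sqrt{\chi(a)\chi(b)}$ and $p=|ab|$. By (A.1), $\beta=tG$ and $ss'=G(1-t^2a^2)(1-t^2b^2)/Z^2$. The identity
$$
Z^2-(1-t^2a^2)(1-t^2b^2)=t(a+tb)(b+ta)+t(1-t^2)abZ
$$
therefore gives
$$
\beta-tss'=t^2G\Big(mm'+\frac{(1-t^2)ab}Z\Big).\tag{D.2}
$$

We have $-\log\chi(a)=\sum_{k\ge1}(1-t^{2k})a^{2k}/k$ and $a^{2k}+b^{2k}\ge2p^k$. Hence $G\le(1-p)/(1-t^2p)$. Also $1-t^2p\le1-t^2p^2\le2(1-tp)\le2Z$. It follows that
$$
\frac{(1-t^2)p}Z\le\frac{2(1-t^2)p}{1-t^2p}\le2(1-G).
$$
Since $G\le1$ and $2G(1-G)\le1-G^2$, equation (D.2) implies (D.1).

Now apply (D.1) on every edge, together with $2|v_iv_j|\le|v_i|^2+|v_j|^2$ and the same inequality for $m_iv_i$ and $m_jv_j$. This gives
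$$
|\alpha_v|\le|v^*STSv|+\sum_i|v_i|^2D_i(m_i^2+1)-d_v .
$$
The first term is at most $\|T\|\sum_i|v_i|^2(1-m_i^2)$. Since $D_i\le\sigma^2\le\|T\|$, the result follows. ∎

## E Proof of Thm. 2.3 (Global Convergence)

### Belief propagation

Throughout, $C_1,C_2,\dots$ depend only on $c$ and $\theta_0$. The free energy of the double cover is
$$
F_2(m,m')=\sum_i\big(\ell(m_i)+\ell(m_i')-h_i(m_i+m_i')\big)+\sum_i\sum_{j\sim i}f_{ij}(m_i,m_j').
$$
It is symmetric in its two arguments. By Thm. 2.1, it is $(1-c)$-strongly convex, with minimizer $(m^\star,m^\star)$.

Put $L_{ij}=T_{ij}^2/(1-T_{ij}^2)^2$ and $\bar L=c^2/(1-\theta_0^2)^2$, so that $\sum_jL_{ij}\le\bar L$. The hypothesis says that $\bar L\frac{1+\theta_0}{1-\theta_0}<1$. Fix $\omega\in(\theta_0,1)$ with $\bar L\frac{1+\omega}{1-\omega}<1$.

**Errors in the messages.** For $k\ge1$, let $\Delta=m^{(k+1)}-m^{(k-1)}$ and
$$
e^{(k)}_{j\to i}=u^{(k)}_{j\to i}-U_{ij}\big(m_i^{(k)},m_j^{(k-1)}\big),\qquad\tilde e_{j\to i}=u^{(k+1)}_{j\to i}-U_{ij}\big(m_i^{(k-1)},m_j^{(k)}\big).
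$$
Comparing (1.1) with (3.1), we have for every $x\in(-1,1)$
$$
\big|u^{(k+1)}_{j\to i}-U_{ij}(x,m_j^{(k)})\big|\le|T_{ij}|\,\big|u^{(k)}_{i\to j}-U_{ij}(m_j^{(k)},x)\big|.\tag{E.1}
$$
By (E.1) and (A.3) respectively,
$$
|\tilde e_{j\to i}|\le\theta_0|e^{(k)}_{i\to j}|,\qquad|e^{(k+1)}_{j\to i}|\le|\tilde e_{j\to i}|+L_{ij}|\Delta_i|.\tag{E.2}
$$
Define
$$
E_k=\sum_i\sum_{j\sim i}\frac{(e^{(k)}_{j\to i})^2}{L_{ij}},\qquad V_k=F_2(m^{(k)},m^{(k-1)})-\min F_2+\frac\omega2E_k .
$$

**Decrease of $V_k$.** Expand $\ell$ at $m_i^{(k+1)}$, using $\ell''\ge1$. Expand $f_{ij}(\cdot,m_j^{(k)})$ at $m_i^{(k-1)}$, using (A.3). This gives
$$
F_2(m^{(k+1)},m^{(k)})-F_2(m^{(k-1)},m^{(k)})\le-\tfrac12\|\Delta\|^2+\sum_i\sum_{j\sim i}\big(\tilde e_{j\to i}\Delta_i+\tfrac12L_{ij}\Delta_i^2\big).
$$
On one directed edge, dropping the indices, we have
$$
\tilde e\Delta\le\frac{1-\omega}{2\omega L}\,\tilde e^{\,2}+\frac{\omega L}{2(1-\omega)}\Delta^2,\qquad(e^{(k+1)})^2\le\frac{\tilde e^{\,2}}\omega+\frac{L^2\Delta^2}{1-\omega}.
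$$
Consequently
$$
\tilde e\Delta+\frac L2\Delta^2+\frac\omega{2L}(e^{(k+1)})^2\le\frac{\tilde e^{\,2}}{2\omega L}+\frac L2\,\frac{1+\omega}{1-\omega}\,\Delta^2 .
$$
Summing over directed edges and using (E.2), we obtain
$$
V_k-V_{k+1}\ge\frac12\Big(1-\bar L\frac{1+\omega}{1-\omega}\Big)\|\Delta\|^2+\frac{\omega^2-\theta_0^2}{2\omega}E_k .\tag{E.3}
$$

**Size of $V_{k+1}$.** By (E.2), $E_{k+1}\le2E_k+2\bar L\|\Delta\|^2$. We bound the two blocks of $\nabla F_2$ at $(m^{(k+1)},m^{(k)})$.

The first block has entries $\sum_je^{(k+1)}_{j\to i}$. By Cauchy–Schwarz, its squared norm is at most $\bar LE_{k+1}$. In the same way, the second block at $(m^{(k-1)},m^{(k)})$ has squared norm at most $\bar LE_k$.

By (A.3), the mixed Hessian of $F_2$ differs from $-T$ by a matrix whose absolute row and column sums are at most $2c^2/(1-\theta_0)^2\le2$. Moving the first argument by $\Delta$ thus changes the second block by at most $3\|\Delta\|$ in norm.

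Strong convexity gives $F_2-\min F_2\le\|\nabla F_2\|^2/(2(1-c))$. Hence
$$
V_{k+1}\le C_1\big(E_k+\|\Delta\|^2\big).\tag{E.4}
$$

**The rate.** By (E.3) and (E.4), $V_{k+1}\le C_2(V_k-V_{k+1})$, so $V_k$ decays geometrically.

For the initial value, note that $|u^{(1)}_{i\to j}|$ and $|U_{ij}|$ are at most $|J_{ij}|\le|T_{ij}|/(1-T_{ij}^2)$. By (E.1), $(e^{(2)}_{j\to i})^2/L_{ij}\le4T_{ij}^2$. Thus $E_2\le4N$, and $V_3\le8C_1N$ by (E.4).

Finally, $\|m^{(k)}-m^\star\|^2\le2V_k/(1-c)$ by strong convexity. This gives the stated bound, which is trivial for $k\le2$. The messages converge as well, since $E_k\to0$. ∎

### The damped iteration

By (3.2), $\nabla^2F\succeq(1-c)S^{-2}$. By Props. 3.3 and 3.4, every unit vector satisfies
$$
v^*Hv\le1+|\alpha_v|+\frac{d_v}{1-c}\le1+c+c^2+\frac{c\,d_v}{1-c}\le\frac1{1-c}.
$$
With $\eta=1-c$, we thus have $\eta S^{-2}\preceq\nabla^2F\preceq\eta^{-1}S^{-2}$. Here $S^{-2}$ is the Hessian of $\sum_i\ell(m_i)$, whose Bregman divergence is $\mathrm{KL}$.

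One step $m\mapsto m^+$ of (2.1) reads $y^+=y-\eta\nabla F(m)$. As in [11], the upper Hessian bound, the three-point identity and the lower Hessian bound give in turn
$$
\begin{aligned}
F(m^+)&\le F(m)+\langle\nabla F(m),m^+-m\rangle+\eta^{-1}\mathrm{KL}(m^+\|m)\\
&=F(m)+\langle\nabla F(m),m^\star-m\rangle+\eta^{-1}\big(\mathrm{KL}(m^\star\|m)-\mathrm{KL}(m^\star\|m^+)\big)\\
&\le F(m^\star)+(\eta^{-1}-\eta)\,\mathrm{KL}(m^\star\|m)-\eta^{-1}\mathrm{KL}(m^\star\|m^+).
\end{aligned}
$$
Since $F(m^+)\ge F(m^\star)$, we conclude that $\mathrm{KL}(m^\star\|m^+)\le(1-\eta^2)\mathrm{KL}(m^\star\|m)$. ∎

## F Proof of Thm. 2.4 (The Damping Conjecture)

We use the following facts from [12], valid for $\varrho<1$. For $k\ge1$, the message $g^{(k)}_{j\to i}$ is a diagonal entry of $(I-R')^{-1}$, where $R'$ is the restriction of $\hat R$ to a finite subtree. These messages converge to limits $g_{j\to i}$, and
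$$g_i:=\Big(1-\sum_{j\sim i}R_{ij}^2g_{j\to i}\Big)^{-1}$$
is a diagonal entry of $(I-\hat R)^{-1}$.

A tree has no closed walk of odd length. The Neumann series therefore shows that all these numbers lie in $[1,(1-\varrho^2)^{-1}]$.

### Convergence for $\varrho\le1/2$

Put $\beta_{ij}=R_{ij}\sqrt{g_{i\to j}g_{j\to i}}$, $s_i=\sqrt{g_i}$ and $S=\operatorname{Diag}(s_i)$. From $g_i^{-1}=g_{i\to j}^{-1}-R_{ij}^2g_{j\to i}$ we get $g_{i\to j}=(1-\beta_{ij}^2)g_i$. Hence $|\beta_{ij}|<1$, and
$$
R_{ij}g_{j\to i}=\beta_{ij}\frac{s_j}{s_i},\qquad\frac{\beta_{ij}}{1-\beta_{ij}^2}=s_iR_{ij}s_j,\qquad\sum_j\frac{\beta_{ij}^2}{1-\beta_{ij}^2}=g_i-1 .
$$
So the limiting matrix of the $u$-update is similar to $(1-\eta)I+\eta B$, and $H=S(I-R)S\succ0$.

Since $g_i\le4/3$, the last identity forces $|\beta_{ij}|\le1/2$. By (3.3), every unit vector satisfies
$$
\int\frac{\xi^2}{(1-|\xi|)^2}\,d\mu_v\le3\int\frac{\xi^2}{1-\xi^2}\,d\mu_v\le1 .\tag{F.1}
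$$

If $\lambda\notin\mathbb R$ and $|\lambda|\ge1$, then $|\lambda+\xi|>1-|\xi|$ for all $\xi\ne0$. By (F.1) and Prop. 3.3, such a $\lambda$ is not an eigenvalue of $B$.

On $[1,\infty)$, (F.1) gives $\psi_v'\ge0$, so $\psi_v\ge\psi_v(1)=v^*Hv>0$. There is no eigenvalue in this interval either.

Every eigenvalue of $B$ thus lies in the open unit disc or in $(-\infty,-1]$. For small $\eta$, the matrix $(1-\eta)I+\eta B$ has spectral radius below one. If also $I+R\succ0$, the same argument applied to $-R$ excludes $(-\infty,-1]$, and we may take $\eta=1$.

In both cases, the $u$-update is an affine recursion whose coefficients converge, and whose limiting matrix is a contraction in a suitable norm. It therefore converges. ∎

### Divergence above $1/2$

Fix $r\in(1/2,c)$ and $\tau\in(2,\frac1{1-r})$, and put $w=\tau(1-r^2)<1+r$. Take $R=W_{r,w}$ from (3.4), and $h=\mathbf 1$. For large $N$ we have $\|R\|<1$.

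On the universal cover, the matching edges form a matching, and the other edges form a forest of degree $N-2$. Hence $\varrho\le r+2\varepsilon\sqrt N\le c$ for large $N$.

Let $(g',u')$ be the messages on the matching and $(g,u)$ those on the other edges. The variance updates are
$$
g'\leftarrow\big(1-(N-2)\varepsilon^2g\big)^{-1},\qquad g\leftarrow\big(1-r^2g'-(N-3)\varepsilon^2g\big)^{-1}.
$$
All variance messages are at most $(1-c^2)^{-1}$. Therefore $g'^{(k)}=1+O(1/N)$ for $k\ge1$, and $g^{(k)}=(1-r^2)^{-1}+O(1/N)$ for $k\ge2$, uniformly in $k$.

Set
$$
\zeta^{(k)}=\begin{pmatrix}(N-2)u^{(k)}\\u'^{(k)}\end{pmatrix},\qquad K=\begin{pmatrix}\tau&\tau\\-r&0\end{pmatrix},\qquad\zeta^\star=(I-K)^{-1}\begin{pmatrix}\tau\\-r\end{pmatrix},
$$
and $x_k=\zeta^{(k)}-\zeta^\star$. For $k\ge1$, uniformly in $k$ and $\eta$, the update (2.2) reads
$$
x_{k+1}=x_k+\eta\Big[(K-I)x_k+O\Big(\frac{1+|x_k|}N\Big)\Big].\tag{F.2}
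$$

The matrix $K-I$ has trace $\tau-2>0$ and determinant $1-\tau(1-r)\in(0,1)$. Both of its eigenvalues thus have positive real part. By Lyapunov's theorem, there are an inner product on $\mathbb R^2$ and a constant $\delta>0$ such that $\langle x,(K-I)x\rangle\ge2\delta|x|^2$ for all $x$. We use the associated norm.

The second coordinate of $\zeta^\star$ is $-r/(1-\tau(1-r))<-r$, while that of $\zeta^{(1)}$ is $-\eta r\ge-r$. So $|x_1|\ge\delta_0$ for some $\delta_0>0$ independent of $\eta$ and $N$.

Take $N$ so large that the error term in (F.2) is at most $\delta|x_k|$ whenever $|x_k|\ge\delta_0$. Taking the inner product of (F.2) with $x_k$ gives, by induction,
$$|x_{k+1}|\ge(1+\eta\delta)|x_k|\qquad\text{for all }k\ge1 .$$
The messages therefore diverge exponentially for every $\eta\in(0,1]$. ∎
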